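\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sm}{\mathfrak{S}_m}

\begin{document}
\begin{frontmatter}

\title{Determinantal and variational approximations for the joint density of eigenvalues of a real Wishart matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the hypergeometric function ${}_0F_0$ of two real matrix arguments, or orthogonal Harish-Chandra--Itzykson--Zuber integral, through which the covariance matrix enters the joint density of Wishart eigenvalues.
We determine the relative error of its Laplace approximation with constants that do not depend on the dimension.
We then give two approximations that need no separation of the eigenvalues.
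The first is the square root of a determinant. Its worst-case logarithmic error is found exactly, and is at most $(n/4)\log(\pi m/2)$ in dimension $m$ and rank $n$.
The second is an integral of maxima over doubly stochastic matrices.
It yields a new formula for the high-dimensional limit of ${}_0F_0$, in which a static transport problem replaces Matytsin's boundary value problem.
The results are applied to singular Wishart matrices with arbitrary covariance.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:01}
In multivariate analysis, the likelihood of the population eigenvalues based on the sample eigenvalues is governed by the function
\begin{align}
\label{F}
F(a,b)={}_0F_0{}^{(m)}(A,B)=\int_{O(m)}\mathrm{etr}(AHBH^\top)(dH),\qquad A=\mathrm{diag}(a),\quad B=\mathrm{diag}(b),
\end{align}
where $(dH)$ is the invariant probability measure; see James (1964).
The corresponding integral over the unitary group is a determinant, as shown by Harish-Chandra (1957) and Itzykson and Zuber (1980).
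No such formula is known for \eqref{F}, and Laplace's method has been the usual substitute.
Anderson (1965) derived an asymptotic expansion for widely spaced eigenvalues, and multiple eigenvalues were treated by Constantine and Muirhead (1976) and Butler and Wood (2005).
Shimizu and Hashiguchi (2023) used the Laplace approximation for a singular Wishart matrix to obtain chi-square approximations for its eigenvalues.
These results are asymptotic for a fixed dimension.
They do not tell how much separation is needed when the dimension is large, or what should be used when it is absent.

Graczyk and Sawyer (2023) gave a two-sided estimate of $F$ for all arguments, with constants that depend on $m$ and are not evaluated.
For large $m$, expansions for small arguments were studied by Novak (2020) in the unitary case and by Bagyan and Richards (2024), and arguments of low rank by Guionnet and Ma\"ida (2005).
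For general bounded spectra, Matytsin (1994) described the limit of $m^{-2}\log F(ma,b)$, in the unitary case, by a boundary value problem for the complex Burgers equation.
This was made rigorous for both groups by Guionnet and Zeitouni (2002) and Guionnet (2004), who expressed the limit as an infimum over paths of measures; see also Huang and McSwiggen (2024).
In the limit, the real and complex cases differ by a factor of two, a rule discussed by Zuber (2008).

This paper answers both questions by bounds that hold in every dimension.
In Section~\ref{sec:02}, we show that the logarithmic error of the Laplace approximation is $S/4+O(S^2)$ with an absolute constant, where $S$ is an explicit sum over pairs of eigenvalues (Theorem~\ref{thm:laplace}).
Section~\ref{sec:03} contains the main results.
We approximate $F$ for all arguments by the square root of a determinant and find the worst-case error exactly (Theorem~\ref{thm:det}).
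It is of order $m\log m$ for full rank, where the limit theorems give $o(m^2)$ under conditions on the spectra.
We then approximate $\log F(a,b)$, with an explicit error bound, by
\begin{align}
\label{Phi}
\int_0^1\max_{P}\biggl[t\sum_{i,j}a_ib_jP_{ij}+\frac14\biggl\{\sum_{j,l}\Bigl(\sum_i\sqrt{P_{ij}P_{il}}\Bigr)^2-m^2\biggr\}\biggr]\frac{dt}{t},
\end{align}
where $P$ runs over the $m\times m$ doubly stochastic matrices (Theorem~\ref{thm:var}).
This gives the high-dimensional limit for arbitrary bounded spectra by a formula that, to our knowledge, is new (Corollary~\ref{cor:limit}).
Section~\ref{sec:04} applies these results to the singular Wishart matrix, and Section~\ref{sec:05} gives two examples.

\section{Relative error of the Laplace approximation}
\label{sec:02}
Fix $1\le n<m$. Throughout the paper, the entries of $a,b\in\mathbb{R}^m$ are in non-increasing order and $b_{n+1}=\cdots=b_m$.
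A singular Wishart matrix of rank $n$ corresponds to $b_m=0$, and the choice $n=m-1$ imposes no restriction.
We call such a vector \emph{separated} if its first $n+1$ entries are distinct.
Let
$$
\T=\{(j,l)\mid 1\le j\le n,\ j<l\le m\},\qquad d=|\T|=\sum_{j=m-n+1}^m(j-1),\qquad \Delta(a)=\prod_{j<l}(a_j-a_l).
$$
For separated $a$ and $b$, we put $x_{jl}=(a_j-a_l)(b_j-b_l)$ and
\begin{align}
\label{Fhat}
\hat F(a,b)=e^{a^\top b}\prod_{j=m-n+1}^m\frac{\Gamma(j/2)}{\sqrt\pi}\prod_{(j,l)\in\T}x_{jl}^{-1/2},\qquad S=S(a,b)=\sum_{(j,l)\in\T}\frac1{x_{jl}}.
\end{align}
The function $\hat F$ is the Laplace approximation, and the classical result is that
\begin{align}
\label{classical}
F(a,tb)/\hat F(a,tb)\to1\quad(t\to\infty)
\end{align}
for fixed separated $a$ and $b$; see Constantine and Muirhead (1976) and Butler and Wood (2005).

We use the Dunkl kernel $E_k$ of the symmetric group $\Sm$ with multiplicity $k\ge1/2$, and its average $J_k(a,b)=(m!)^{-1}\sum_{w}E_k(a_w,b)$, where $a_w=(a_{w(1)},\dots,a_{w(m)})$.
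The next lemma collects known facts, which hold for all real arguments.
Part (i) is from Dunkl (1991) and de Jeu (1993), (ii) from R\"osler (1999), (iii) from de Jeu (2006), and (iv) from R\"osler (1998).

\begin{lemma}
\label{lem:known}
\begin{enumerate}
\item[(i)] $E_k$ is analytic, symmetric in its two arguments and invariant under a common permutation of them. It satisfies $E_k(sa,b)=E_k(a,sb)$, $E_k(a,0)=1$ and
$$
\frac{\partial E_k(a,b)}{\partial b_j}+k\sum_{l\ne j}\frac{E_k(a,b)-E_k(a,b_{(jl)})}{b_j-b_l}=a_jE_k(a,b).
$$
Moreover, $\mathcal{D}_kJ_k(\cdot,z)=|z|^2J_k(\cdot,z)$, where $\mathcal{D}_k=\sum_j\partial_j^2+2k\sum_{j<l}(y_j-y_l)^{-1}(\partial_j-\partial_l)$.
\item[(ii)] $E_k(\cdot,b)$ is the moment generating function of a probability measure on the convex hull of the permutations of $b$.
Hence $E_k>0$, $\log J_k(\cdot,b)$ is convex with bounded first and second derivatives, and $J_k(a,b)\le e^{a^\top b}$ for ordered $a$ and $b$.
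\item[(iii)] $J_{1/2}=F$, and $J_1$ is the analogue of \eqref{F} for the unitary group.
\item[(iv)] With $Z_m=(2\pi)^{m/2}\prod_{j=1}^m\Gamma(1+jk)/\Gamma(1+k)$, the Markov semigroup generated by $\mathcal{D}_k/2$ on symmetric functions is
$$
P_tg(a)=\frac1{Z_m}\int_{\mathbb{R}^m}g(\sqrt t\,y)\,J_k(a,y/\sqrt t)\,e^{-|a|^2/(2t)-|y|^2/2}|\Delta(y)|^{2k}dy.
$$
\end{enumerate}
\end{lemma}

Let $V(w)=\sum_ja_{w(j)}b_j$ and $E_w(t)=E_k(a_w,tb)$.
Multiplying the equation in (i) by $b_j$ and summing over $j$, we have
\begin{align}
\label{ode}
tE_w'(t)=tV(w)E_w(t)+k\sum_{j<l}\{E_{w(jl)}(t)-E_w(t)\},\qquad E_w(0)=1,
\end{align}
where $w(jl)$ is $w$ with the values at $j$ and $l$ exchanged.
This system was used for a fixed group by de Jeu (1993) and by R\"osler and de Jeu (2002). We analyze it uniformly in $m$.

In the rest of this section, $a$ and $b$ are separated.
Both $E_w$ and $V(w)$ depend only on $(w(1),\dots,w(n))$, which we call a \emph{state}.
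We write $e$ for the state of the identity, and $v\sim w$ if $v=w(jl)$ for some $(j,l)\in\T$.
This relation is symmetric, and each state has $d$ neighbors.
Let $h(w)=V(e)-V(w)$. The neighbors of $e$ have $h=x_{jl}$, so that $S=\sum_{v\sim e}1/h(v)$.
The following lemma shows that this sum is not much larger around any other state.

\begin{lemma}
\label{lem:energy}
(i) If $w\ne e$ and $w(j)\ne j$ for exactly $q$ indices $j\le n$, then $h(w)\ge\max(1,q^2/4)/S$.

\noindent(ii) For every state $w$, it holds that $\sum_{v\sim w,\,v\ne e}1/h(v)\le24S$.
\end{lemma}
\begin{proof}
Summation by parts gives
\begin{align}
\label{parts}
h(w)=\sum_{r=1}^n\sum_{s=1}^{m-1}(b_r-b_{r+1})(a_s-a_{s+1})N_w(r,s),
\end{align}
where $N_w(r,s)=\min(r,s)-\#\{j\le r\mid w(j)\le s\}\ge0$.
If $w(j)\neq j$, then $N_w(r,r)>0$ for $r=j-1$ or $r=j$.
Thus $N_w(r,r)\ge1$ for at least $\max(1,q/2)$ indices $r\le n$.
Keeping these terms in \eqref{parts} and using the Cauchy--Schwarz inequality, we have (i).

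For (ii), let $\bar j=\min(j,n+1)$, and let $I_j$ be the closed interval with end points $\bar j$ and $\overline{w(j)}$.
The total length of these $m$ intervals is $D(w)=2\sum_{r\le n}N_w(r,r)$, and \eqref{parts} gives $h(w)\ge D(w)/(2S)$.
Call $l>n$ \emph{idle} if it is not among $w(1),\dots,w(n)$.
We represent the state by a permutation that fixes every idle index.
The interval of a non-idle index then has its left end point in $\{1,\dots,n\}$.
We divide the pairs $(j,l)\in\T$ into three classes, and write $v=w(jl)$.

First, suppose that $I_j\cap I_l=\emptyset$.
Then $j'=\max\{j,w(j)\}$ and $l'=\min\{l,w(l)\}$ satisfy $(j',l')\in\T$, and
$$
h(v)=h(w)+(a_{w(j)}-a_{w(l)})(b_j-b_l)\ge x_{j'l'}.
$$
At most four pairs give the same $(j',l')$, so this class contributes at most $4S$.

Second, suppose that the intervals meet and $l$ is idle.
Then $j$ is one of the indices $n\ge j_1>\cdots>j_p$ at which $w$ exceeds $n$, say $j=j_i$. Put $j^*=n-i+1\ge j$.
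We claim that $N_v(r,s)\ge1$ for $j^*\le r\le n$ and $j^*\le s<l$.
For $s\ge n$, this holds because $v(j)=l>s$. For $s<n$, we have $N_v(r,s)\ge j^*-(n-p)\ge1$.
Hence $h(v)\ge x_{j^*l}$ by \eqref{parts}, and this class contributes at most $S$.

Third, suppose that the intervals meet and $l$ is not idle.
Then one of them has positive length and contains the left end point of the other.
Each point of $\{1,\dots,n\}$ is the left end point of at most two intervals, so there are at most $4D(w)$ such pairs.
By the triangle inequality, $D(v)\ge D(w)-2\min(|I_j|,|I_l|)$.
At most three intervals are longer than $D(w)/4$.
Therefore $D(v)\ge D(w)/2$ and $h(v)\ge D(w)/(4S)$, except for at most three pairs.
Using (i) for the exceptions, we see that this class contributes at most $16S+3S$.
\end{proof}

\begin{proposition}
\label{prop:k}
Let $k\ge1/2$. For separated $a$ and $b$, the limit $c_k(a,b)=\lim_{t\to\infty}t^{kd}e^{-ta^\top b}J_k(a,tb)$ exists, and is positive and continuous.
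There are constants $s_k,C_k>0$, depending only on $k$, such that
$$
\biggl|\log\frac{J_k(a,b)}{c_k(a,b)e^{a^\top b}}-k(1-k)S\biggr|\le C_kS^2\qquad\text{if } S\le s_k.
$$
\end{proposition}
\begin{proof}
All constants below depend only on $k$, and $S$ is small.
By \eqref{ode}, the positive functions $\phi_w(t)=t^{kd}e^{-ta^\top b}E_w(t)$ satisfy
\begin{align}
\label{phi}
\phi_w'=-h(w)\phi_w+\frac kt\sum_{v\sim w}\phi_v.
\end{align}
In particular, $\phi_e$ is increasing.
Iterating the variation of constants formula, we express $\phi_w(1)$ as the total weight of the paths $(w_s)_{1/2\le s\le1}$ that jump between neighbors and end at $w$.
A path with jump times $s_1<\cdots<s_q$ has weight
$$
\phi_{w_{1/2}}(1/2)\,\exp\Bigl\{-\int_{1/2}^1h(w_s)ds\Bigr\}\prod_{i=1}^q\frac{k\,ds_i}{s_i}.
$$
Integrate the holding time after each jump over $(0,\infty)$ and use Lemma~\ref{lem:energy}~(ii).
This shows that, from any state and time, the continuations with $q$ jumps, none of them to $e$, have total weight at most
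\begin{align}
\label{cont}
(96kS)^q,
\end{align}
even if $h$ is replaced by $h/2$.

We first show that the paths that never visit $e$ are negligible.
Let $w\ne e$ and $h=h(w)\ge1/S$.
If $j$ is the smallest index with $w(j)\ne j$, exchanging the values at $j$ and $w^{-1}(j)$ decreases $h$ and fixes $j$.
By Lemma~\ref{lem:energy}~(i), this leads from $w$ to $e$ along a chain of $q\le\sqrt h$ steps on which $h$ decreases.
Reading these chains backwards and using Lemma~\ref{lem:energy}~(ii), we have
\begin{align}
\label{count}
\sum_{w\ne e}h(w)^{-\sqrt{h(w)}}\le\sum_{q\ge1}(24S)^q\le1.
\end{align}
For $s\in[1/2,3/4]$, the paths that follow the chain during $[s,s+1/h]$ and then stay at $e$ give $\phi_e(1)\ge\phi_w(s)\exp(-1)(k/h)^q/q!$. Therefore
\begin{align}
\label{apriori}
\phi_w(s)\le h^{2\sqrt h}\phi_e(1).
\end{align}
For a path that avoids $e$, let $Y(s)=\int_s^1h(w_r)dr$, so that $Y(3/4)\ge1/(4S)$.
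The set of $s\in[1/2,3/4]$ with $h(w_s)>Y(s)^{4/3}$ has measure at most
$$
\int_{1/2}^{3/4}\{-Y'(s)\}Y(s)^{-4/3}ds\le3(4S)^{1/3}\le\frac18.
$$
Hence $Y(s)\ge h(w_s)^{3/4}$ on a set of measure at least $1/8$.
We split the path at such a time $s$ and integrate over $s$.
By \eqref{cont}, \eqref{count} and \eqref{apriori}, the total weight of the paths that avoid $e$ is at most
$$
16\int_{1/2}^{3/4}\sum_{w\ne e}\phi_w(s)\exp\{-h(w)^{3/4}/2\}ds
\le4\phi_e(1)\sup_{h\ge1/S}h^{3\sqrt h}\exp(-h^{3/4}/2)=O(S^2)\phi_e(1).
$$

Every other path ending outside $e$ has a last exit from $e$.
By \eqref{cont}, those that jump again after this exit have total weight $O(S^2)\phi_e(1)$.
The remaining paths end at neighbors of $e$, and their total weight is
\begin{align}
\label{onejump}
\sum_{(j,l)\in\T}\int_{1/2}^1\phi_e(s)\frac ks\exp\{-(1-s)x_{jl}\}ds\le2kS\phi_e(1).
\end{align}
Thus $\sum_{w\ne e}\phi_w(1)=O(S)\phi_e(1)$.
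Replacing $b$ by $sb$, we have the same bound at each time $s\in[1/2,1]$, and \eqref{phi} gives $\phi_e(s)=\{1+O(S)\}\phi_e(1)$ there.
The left-hand side of \eqref{onejump} is therefore $\{kS+O(S^2)\}\phi_e(1)$.
Replacing $b$ by $tb$, we obtain, for all $t\ge1$,
$$
\sum_{w\ne e}\frac{\phi_w(t)}{\phi_e(t)}=\frac{kS}t+O\Bigl(\frac{S^2}{t^2}\Bigr),\qquad
\frac{\phi_e'(t)}{\phi_e(t)}=\frac{k^2S}{t^2}+O\Bigl(\frac{S^2}{t^3}\Bigr).
$$
Since $t^{kd}e^{-ta^\top b}J_k(a,tb)$ is the average of $\phi_w(t)$ over the states, integration over $t\geq1$ gives the limit and the inequality.
For general $S$, we use $S(a,tb)=S/t$. The convergence is locally uniform, so $c_k$ is continuous.
\end{proof}

Taking $k=1/2$ and identifying $c_{1/2}$ by \eqref{classical}, we obtain the error of the Laplace approximation.

\begin{theorem}
\label{thm:laplace}
There are absolute constants $s_0,C>0$ such that, for all $1\le n<m$ and all separated $a$ and $b$ with $S\le s_0$,
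$$
\biggl|\log\frac{F(a,b)}{\hat F(a,b)}-\frac S4\biggr|\le CS^2.
$$
\end{theorem}

\begin{remark}
The term $S/4$ is the first correction in Anderson (1965); the new point is that the remainder is uniform in the dimension.
For any sequence of dimensions and arguments, $\sup_{t\ge1}|F(a,tb)/\hat F(a,tb)-1|\to0$ holds if and only if $S\to0$.
For the necessity, choose $t$ so that $S/t$ is a small constant.
\end{remark}

\section{Approximations for arbitrary eigenvalues}
\label{sec:03}
On functions $f:\Sm\to\mathbb{R}$, we define the symmetric operator
\begin{align}
\label{H}
(\mathcal{H}_tf)(w)=tV(w)f(w)+\frac12\sum_{j<l}\{f(w(jl))-f(w)\}.
\end{align}
Its largest eigenvalue $\Lambda(t)=\Lambda(t;a,b)$ satisfies $|\Lambda(t)|\le t\max|V|$. Let
$$
u_k=\frac1{2k}\log J_k(a,2kb),\qquad u_\infty=\int_0^1\Lambda(t)\frac{dt}t.
$$
Then $u_{1/2}=\log F$, and $u_1$ is given by a determinant. We compare these two with each other and with $u_\infty$.

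\begin{lemma}
\label{lem:spectral}
It holds that $u_k\le u_\infty$, and $u_k\to u_\infty$ as $k\to\infty$.
\end{lemma}
\begin{proof}
We use the inner product of the uniform probability on $\Sm$.
By \eqref{ode}, the vector $f(t)=(E_w(2kt))_w$ satisfies $tf'=2k\mathcal{H}_tf$ and $f(0)=1$.
Hence $(\log\|f\|)'\le2k\Lambda(t)/t$, and $e^{2ku_k}=\langle1,f(1)\rangle\le\|f(1)\|\le e^{2ku_\infty}$.

By the Perron--Frobenius theorem, $\Lambda(t)$ has a positive unit eigenvector $\Omega(t)$, which is smooth on $[0,1]$.
Let $M=\max_{t,w}|\Omega_w'(t)|/\Omega_w(t)$, which does not depend on $k$.
Since $f>0$, we have $\langle\Omega,f\rangle'\ge(2k\Lambda/t-M)\langle\Omega,f\rangle$.
Thus $e^{2ku_\infty-M}\le\langle\Omega(1),f(1)\rangle\le\sqrt{m!}\,e^{2ku_k}$, which gives the limit.
\end{proof}

\begin{lemma}
\label{lem:compare}
Let
$$
\gamma_k=\frac1{2k}\sum_{j=m-n+1}^m\log\frac{\Gamma(jk)}{\Gamma(k)}-\frac d2\log(2k),\qquad \gamma_\infty=\lim_{k\to\infty}\gamma_k.
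$$
For $1/2\le k\le k'\le\infty$, it holds that $u_{k'}-u_k\le\gamma_{k'}-\gamma_k$.
If $k'<\infty$ and $b$ is separated, equality is approached for $a=sb$ as $s\to\infty$.
\end{lemma}
\begin{proof}
By continuity and Lemma~\ref{lem:spectral}, we may assume that $b$ is separated and $k'<\infty$.
We regard $u=u_{k'}$ as a symmetric function of its first argument.
By Lemma~\ref{lem:known}~(i),
$$
\frac1{2k'}\sum_j\partial_j^2u+|\nabla u|^2+\sum_{j<l}\frac{\partial_ju-\partial_lu}{a_j-a_l}=|b|^2.
$$
Since $u$ is convex, the left-hand side does not decrease when $1/(2k')$ is replaced by $1/(2k)$.
For $g=e^{2ku}$ and $z=2kb$, this means that $\mathcal{D}_kg\ge|z|^2g$.
The function $g$ and its first two derivatives grow at most exponentially, so $\partial_tP_tg=P_t\mathcal{D}_kg/2$, and
\begin{align}
\label{sub}
g(a)\le e^{-t|z|^2/2}P_tg(a),
\end{align}
with equality if $k'=k$.

We now let $t\to\infty$.
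By Proposition~\ref{prop:k}, there is a constant $\delta_{k'}$, depending on $k'$ and $b$, such that
\begin{align}
\label{far}
u_{k'}(y)=y^\top b-\frac d2\log s+\delta_{k'}+o(1)
\end{align}
when $y$ is ordered, $s\to\infty$ and $y/s\to b$.
In Lemma~\ref{lem:known}~(iv), restrict the integral to ordered $y$, multiply by $m!$, and put $y=\sqrt t\,z+\xi$.
Since $g(\sqrt t\,y)\le\exp(\sqrt t\,y^\top z)$, the integrand in \eqref{sub} is at most $\exp(-|\xi|^2/2+C|\xi|)$ times a polynomial in $t$ and $|\xi|$.
The region $|\xi|>t^{1/4}$ is therefore negligible.
On its complement, we use \eqref{far} with $s=2kt$, together with $J_k(a,y/\sqrt t)\to J_k(a,z)$ and
$$
|\Delta(y)|^{2k}=\{1+o(1)\}\,t^{kd}\,|\Delta(\xi_{n+1},\dots,\xi_m)|^{2k}\prod_{(j,l)\in\T}(z_j-z_l)^{2k}.
$$
All three hold uniformly there.
Hence the right-hand side of \eqref{sub} tends to $J_k(a,z)\exp(2k\delta_{k'})L_k$, where
$$
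L_k=\frac{m!}{(m-n)!}\frac{(2\pi)^{n/2}Z_{m-n}}{(2k)^{kd}Z_m}\prod_{(j,l)\in\T}(z_j-z_l)^{2k}
=e^{-2k\gamma_k}\prod_{(j,l)\in\T}(b_j-b_l)^{2k}.
$$
The equality for $k'=k$ gives $\delta_k=\gamma_k-\sum_{\T}\log(b_j-b_l)$ for every $k$.
Substituting this into the limit of \eqref{sub}, we have the inequality. The last assertion follows from \eqref{far}.
\end{proof}

We define the determinantal approximation by $G(a,b)=J_1(2a,b)^{1/2}=e^{u_1}$.
Subtracting $b_m$ from every entry of $b$ multiplies $F$ and $G$ by the same factor, so we may take $b_m=0$.
The formula of Harish-Chandra, Itzykson and Zuber then reads
\begin{align}
\label{G}
G(a,b)^2=\frac{\prod_{j=m-n+1}^m\Gamma(j)}{2^d\Delta(a)\prod_{\T}(b_j-b_l)}
\det\bigl(e^{2a_ib_1},\dots,e^{2a_ib_n},a_i^{m-n-1},\dots,a_i,1\bigr)_{1\le i\le m},
\end{align}
where ties are treated by continuity.

\begin{theorem}
\label{thm:det}
For all $1\le n<m$, it holds that
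$$
\sup_{a,b}\biggl|\log\frac{F(a,b)}{G(a,b)}\biggr|=\frac12\log K_{m,n},\qquad
K_{m,n}=\frac{\pi^{n/2}\,\Gamma\{(m+1)/2\}}{\Gamma\{(m-n+1)/2\}}\le\Bigl(\frac{\pi m}2\Bigr)^{n/2}.
$$
Furthermore, $u_\infty-\log K_{m,n}\le\log F(a,b)\le u_\infty$.
\end{theorem}
\begin{proof}
By the duplication formula and Stirling's formula,
$$
2(\gamma_1-\gamma_{1/2})=\sum_{j=m-n+1}^m\log\rho_j=\log K_{m,n},\qquad
2(\gamma_\infty-\gamma_1)=\sum_{j=m-n+1}^m\log\sigma_j,
$$
where $\rho_j=\sqrt\pi\,\Gamma\{(j+1)/2\}/\Gamma(j/2)$ and $\sigma_j=j^je^{1-j}/\Gamma(j)$.
Since $\rho_j$ is increasing and $\rho_j\rho_{j+1}=\pi j/2$, we have $\pi(j-1)/2\le\rho_j^2\le\pi j/2$.
Stirling's lower bound gives $\sigma_j^2\le e^2j/(2\pi)$, which is at most $\pi(j-1)/2$ for $j\ge4$.
Also $\sigma_2=4/e<\pi/2=\rho_2$ and $\sigma_3=27/(2e^2)<2=\rho_3$.
Thus $\sigma_j\le\rho_j$, and Lemmas~\ref{lem:spectral} and \ref{lem:compare} give
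$$
u_1-\tfrac12\log K_{m,n}\le u_{1/2}\le u_\infty\le u_1+\tfrac12\log K_{m,n}.
$$
The first inequality is sharp by Lemma~\ref{lem:compare}, and all the assertions follow.
\end{proof}

Next, we evaluate $u_\infty$.
For a matrix $P$ with non-negative entries, let
$$
Q(P)=\sum_{j,l}\Bigl(\sum_i\sqrt{P_{ij}P_{il}}\Bigr)^2=\|\sqrt P\|_4^4,
$$
where the square root is taken entrywise and $\|\cdot\|_4$ is the Schatten norm. We put
\begin{align}
\label{Psi}
\Psi(t)=\max_P\Bigl[t\sum_{i,j}a_ib_jP_{ij}+\frac14\{Q(P)-m^2\}\Bigr],\qquad
\theta=\frac{(a_1-a_m)(b_1-b_m)}m,
\end{align}
where the maximum is over doubly stochastic matrices.
Note that $0\le Q(P)\le m^2$, and $Q(P)=m^2$ if $P$ is constant.
The operator \eqref{H} is the Hamiltonian of a mean-field quantum ferromagnet, and $\Psi$ is its classical energy.
In the next lemma, the use of product vectors is the standard device for such systems; see Lieb (1973).

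\begin{lemma}
\label{lem:mean}
For $t\ge0$, it holds that $|\Lambda(t)-\Psi(t)|\le6\sqrt{t\theta}\,m^{7/4}$.
\end{lemma}
\begin{proof}
Let $\alpha=a_1-a_m$, $\beta=b_1-b_m$ and $\eta=\sqrt{t\theta}\,m^{-1/4}$. We have to prove the bound $6\eta m^2$.
A shift of $a$ or $b$ changes $\Lambda$ and $\Psi$ by the same amount, so we assume $|a_i|\le\alpha/2$ and $|b_j|\le\beta/2$.
Both $\Lambda$ and $\Psi$ lie in $[t\max V-m^2/4,\,t\max V]$, and both are at most $t\theta m^2/4=\eta^2m^{5/2}/4$ in absolute value.
Hence it is enough to consider $m^{-1/2}\le\eta\le1/4$.

For the lower bound on $\Lambda$, let \eqref{H} act on functions of all maps $v$ from $\{1,\dots,m\}$ to itself, with the counting measure.
If $P$ is optimal in \eqref{Psi}, then $\psi(v)=\prod_j\sqrt{P_{v(j)j}}$ is a unit vector and $\langle\psi,\mathcal{H}_t\psi\rangle=\Psi(t)$.
The operator preserves each orbit $\{vw\mid w\in\Sm\}$.
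An eigenfunction $f$ on this orbit lifts to $w\mapsto f(vw)$, so its eigenvalue is at most $\Lambda(t;a^*,b)$, where $a^*$ is the ordered rearrangement of $(a_{v(j)})_j$.
Taking $v$ at random with probability $\psi(v)^2$, we obtain
$$
\Psi(t)\le\mathrm{E}\Lambda(t;a^*,b)\le\Lambda(t)+\frac{t\beta}2\,\mathrm{E}\sum_i|a_i^*-a_i|.
$$
The last sum equals $\int|\#\{i\mid a_i^*\le x\}-\#\{i\mid a_i\le x\}|\,dx$.
The first count is a sum of $m$ independent indicators, and its mean is the second count because $P$ is doubly stochastic.
The expectation is thus at most $\alpha\sqrt m/2$, and $\Psi(t)\le\Lambda(t)+\eta^2m^2/4$.

For the upper bound, let $r=\lfloor\eta\sqrt m\rfloor$.
Divide $[-\alpha/2,\alpha/2]$ and $[-\beta/2,\beta/2]$ into $r$ equal cells each, and move every $a_i$ and $b_j$ to the center of its cell.
This changes each of $\Lambda$ and $\Psi$ by at most $t\theta m^2/(2r)\le\eta m^2$.
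We work with the modified vectors.
For $w\in\Sm$, let $N=(N_{pq})$ count the indices $j$ with $a_{w(j)}$ in cell $p$ and $b_j$ in cell $q$, and put $f(w)=\prod_{p,q}(N_{pq}!)^{1/2}$.
Consider indices $j$ and $l$ of types $(p,q)$ and $(p',q')$.
The ratio $f(w(jl))/f(w)$ is $1$ if $p=p'$ or $q=q'$, and it is $\{(N_{pq'}+1)(N_{p'q}+1)/(N_{pq}N_{p'q'})\}^{1/2}$ otherwise.
Summing over all $m^2$ ordered pairs, with $w(jj)=w$, we have
$$
\sum_{j,l}\frac{f(w(jl))}{f(w)}\le Q\bigl((N_{pq}+1)_{p,q}\bigr)\le\bigl(\|\sqrt N\|_4+r\bigr)^4\le Q(N)+15rm^{3/2}.
$$
Here we used $\|\cdot\|_4\le\|\cdot\|_2$, $\|\sqrt N\|_2=\sqrt m$ and $r\le\sqrt m$.
Spreading each $N_{pq}$ evenly over its block gives a doubly stochastic $P$ with $Q(P)=Q(N)$ and $\sum a_ib_jP_{ij}=V(w)$.
Hence $\mathcal{H}_tf\le\{\Psi(t)+4\eta m^2\}f$.
Since $f>0$, the Perron--Frobenius theorem gives $\Lambda(t)\le\Psi(t)+4\eta m^2$ for the modified vectors.
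Adding the two rounding errors, we have the result.
\end{proof}

Integrating Lemma~\ref{lem:mean} against $dt/t$ and using the last assertion of Theorem~\ref{thm:det}, we obtain the variational approximation \eqref{Phi}.

\begin{theorem}
\label{thm:var}
For all $1\le n<m$ and all $a$ and $b$, it holds that
$$
\biggl|\log F(a,b)-\int_0^1\Psi(t)\frac{dt}t\biggr|\le12\sqrt\theta\,m^{7/4}+\frac n2\log\frac{\pi m}2.
$$
\end{theorem}

For a density $p$ on $[0,1]^2$ with uniform marginals, let
$$
Q(p)=\int_0^1\!\!\int_0^1\Bigl\{\int_0^1\sqrt{p(x,y)p(x,y')}\,dx\Bigr\}^2dy\,dy'.
$$

\begin{corollary}
\label{cor:limit}
Suppose that the entries of $a,b\in\mathbb{R}^m$ stay bounded as $m\to\infty$, and that their empirical distributions converge weakly to distributions with quantile functions $\alpha$ and $\beta$. Then
\begin{align}
\label{limit}
\lim_{m\to\infty}\frac{\log F(ma,b)}{m^2}
=\int_0^1\sup_p\Bigl[t\int_0^1\!\!\int_0^1\alpha(x)\beta(y)p(x,y)\,dx\,dy+\frac{Q(p)-1}4\Bigr]\frac{dt}t,
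\end{align}
where $p$ runs over the densities with uniform marginals.
\end{corollary}
\begin{proof}
For the arguments $(ma,b)$, both $\theta$ and $\Psi(t)/(m^2t)$ are bounded.
By Theorem~\ref{thm:var} and dominated convergence, it suffices to show that $\Psi(t)/m^2$ tends to the supremum in \eqref{limit}.
The empirical quantile functions converge in $L^1$.
Hence $\Psi(t)/m^2$ is, up to $o(1)$, the same supremum restricted to densities that are constant on the cells of the $m\times m$ grid.
For any $p$, its cell averages $p_m$ have uniform marginals and tend to $p$ in $L^1$.
Then $\sqrt{p_m}\to\sqrt p$ in the Hilbert--Schmidt norm, so $Q(p_m)\to Q(p)$. This proves the convergence.
\end{proof}

\begin{remark}
Let $P$ be the direct sum of $I_n$ and a constant block.
The bracket in \eqref{Psi} is then $ta^\top b-d/2=t\,\partial_t\log\hat F(a,tb)$.
Thus the Laplace approximation corresponds to one choice of $P$, which pairs each of the first $n$ entries of $a$ with the entry of $b$ of the same rank.
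Theorem~\ref{thm:var} optimizes over all fractional pairings.
By Theorem~\ref{thm:det}, the limit for the unitary group is \eqref{limit} with $1/4$ replaced by $1/2$.
We do not claim that the exponent $7/4$ is optimal, or that the objective in \eqref{Psi} is concave.
\end{remark}

\section{Application to the joint density of eigenvalues of a singular Wishart matrix}
\label{sec:04}
Let $W\sim W_m(n,\Sigma)$ with $m>n$.
We denote the eigenvalues of $\Sigma$ by $\lambda_1\ge\cdots\ge\lambda_m>0$ and those of $W$ by $\ell_1>\cdots>\ell_n>\ell_{n+1}=\cdots=\ell_m=0$.
By Srivastava (2003) and Shimizu and Hashiguchi (2021), the joint density of the positive eigenvalues is
\begin{align}
\label{density}
f(\ell)=\frac{2^{-nm/2}\pi^{n^2/2}}{|\Sigma|^{n/2}\Gamma_n(n/2)\Gamma_n(m/2)}\prod_{i=1}^n\ell_i^{(m-n-1)/2}\prod_{i<j}^n(\ell_i-\ell_j)\,F(a,\ell),\qquad a_i=-\frac1{2\lambda_i}.
\end{align}
Let $\hat f$ be \eqref{density} with $\hat F$ in place of $F$.
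This is the approximate density in Proposition~1 of Shimizu and Hashiguchi (2023).
The next result gives its error, and a correction factor that makes it usable at every point.

\begin{corollary}
\label{cor:wishart}
Let $\lambda_1>\cdots>\lambda_{n+1}$, and put
\begin{align*}
\varepsilon&=\frac12\sum_{i=1}^n\sum_{j=i+1}^m\frac{\lambda_i\lambda_j}{(\lambda_i-\lambda_j)(\ell_i-\ell_j)},\\
R&=\frac{\det\bigl(e^{-\ell_1/\lambda_i},\dots,e^{-\ell_n/\lambda_i},a_i^{m-n-1},\dots,a_i,1\bigr)_{1\le i\le m}}{\Delta(a_{n+1},\dots,a_m)\prod_{i=1}^ne^{-\ell_i/\lambda_i}}.
\end{align*}
(i) There are absolute constants $\varepsilon_0,C>0$ such that $|\log(f/\hat f)-\varepsilon|\le C\varepsilon^2$ if $\varepsilon\le\varepsilon_0$.

\noindent(ii) At every point $\ell$, it holds that $\hat f\sqrt R\le f\le K_{m,n}\,\hat f\sqrt R$.
\end{corollary}
\begin{proof}
Since $\varepsilon=S(a,\ell)/4$, (i) is Theorem~\ref{thm:laplace}.
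From \eqref{Fhat}, \eqref{G} and the duplication formula, we have $G^2=K_{m,n}\hat F^2R$. Hence (ii) follows from Theorem~\ref{thm:det}.
\end{proof}

For example, let $\lambda_i=\rho^i$ with small $\rho$.
At the point $\ell_i=(n-i+1)\lambda_i$, which is the mean of the chi-square approximation, $\varepsilon$ is within absolute constant factors of $\rho\log(n+1)$.
The approximate density is therefore accurate at this point when $\rho\log(n+1)$ is small, however large $m$ is.

The product $\hat f\sqrt R$ extends continuously to tied population eigenvalues, so (ii) holds for every $\Sigma>0$.
Consider the test for equality of eigenvalues in two populations, based on the two sets of sample eigenvalues.
If each density is replaced by $\hat f\sqrt R$, the logarithm of the likelihood ratio statistic changes by at most $(n_1+n_2)\log(\pi m/2)/2$, whatever the data.
In the non-singular case, the density in James (1964) contains the same function $F$, and all the theorems apply with $m-1$ in place of $n$.

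\section{Examples}
\label{sec:05}
We first take $m=2$ and $x=x_{12}$.
Then $F/\hat F=\sqrt{\pi x}\,e^{-x/2}I_0(x/2)$, where $I_0$ is the modified Bessel function, and $G/\hat F=\{\pi(1-e^{-2x})/2\}^{1/2}$.
Table~\ref{table1} lists values of these expressions.
The Laplace approximation breaks down as $x\to0$, whereas $F/G$ stays bounded away from zero.
The value $K_{2,1}^{-1/2}=\sqrt{2/\pi}$ of Theorem~\ref{thm:det} is approached as $x\to\infty$.

\begin{table}[ht]
\caption{Ratios of $F$ to its Laplace and determinantal approximations for $m=2$}
\label{table1}
\centering
\begin{tabular}{@{}ccccccc@{}}\toprule
$x$&$0$&$0.1$&$1$&$2$&$10$&$\infty$\\ \midrule
$F/\hat F$&$0$&$0.53$&$1.14$&$1.17$&$1.03$&$1$\\
$F/G$&$1$&$1.00$&$0.98$&$0.94$&$0.82$&$0.80$\\ \bottomrule
\end{tabular}
\end{table}

Finally, we evaluate \eqref{limit} when $a$ takes the values $\pm c$ and $b$ takes the values $\pm1$, each in equal proportions.
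By the Cauchy--Schwarz inequality, $Q(p)$ does not decrease when $p$ is averaged over the four squares of side $1/2$.
We may thus take $p=1+s$ on the two diagonal squares and $p=1-s$ on the others, where $|s|\le1$.
Then $Q(p)=1-s^2/2$, and the supremum in \eqref{limit} is $\max_{|s|\le1}(tcs-s^2/8)$.
Therefore
$$
\lim_{m\to\infty}\frac{\log F(ma,b)}{m^2}=
\begin{cases}
c^2,&0\le c\le1/4,\\
c-\dfrac3{16}-\dfrac18\log(4c),&c\ge1/4.
\end{cases}
$$
This is the third-order transition of Gross and Witten (1980).
In the variational formula, it occurs when the optimal coupling reaches the boundary $s=1$.

\begin{thebibliography}{99}
\bibitem{An} Anderson, G. A. (1965). An asymptotic expansion for the distribution of the latent roots of the estimated covariance matrix. \emph{Ann. Math. Statist.} 36, 1153--1173.
\bibitem{BR} Bagyan, A. and Richards, D. (2024). Complete asymptotic expansions for the normalizing constants of high-dimensional matrix Bingham and matrix Langevin distributions. arXiv:2402.08663.
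\bibitem{BW} Butler, R. W. and Wood, A. T. A. (2005). Laplace approximations to hypergeometric functions of two matrix arguments. \emph{J. Multivariate Anal.} 94, 1--18.
\bibitem{CM} Constantine, A. G. and Muirhead, R. J. (1976). Asymptotic expansions for distributions of latent roots in multivariate analysis. \emph{J. Multivariate Anal.} 6, 369--391.
\bibitem{dJ1} de Jeu, M. (1993). The Dunkl transform. \emph{Invent. Math.} 113, 147--162.
\bibitem{dJ2} de Jeu, M. (2006). Paley--Wiener theorems for the Dunkl transform. \emph{Trans. Amer. Math. Soc.} 358, 4225--4250.
\bibitem{Du} Dunkl, C. F. (1991). Integral kernels with reflection group invariance. \emph{Canad. J. Math.} 43, 1213--1227.
\bibitem{GS} Graczyk, P. and Sawyer, P. (2023). Sharp estimates for $W$-invariant Dunkl and heat kernels in the $A_n$ case. \emph{Bull. Sci. Math.} 186, 103271.
\bibitem{GW} Gross, D. J. and Witten, E. (1980). Possible third-order phase transition in the large-$N$ lattice gauge theory. \emph{Phys. Rev. D} 21, 446--453.
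\bibitem{Gu} Guionnet, A. (2004). First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models. \emph{Comm. Math. Phys.} 244, 527--569.
\bibitem{GM} Guionnet, A. and Ma\"ida, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.} 222, 435--490.
\bibitem{GZ} Guionnet, A. and Zeitouni, O. (2002). Large deviations asymptotics for spherical integrals. \emph{J. Funct. Anal.} 188, 461--515.
\bibitem{HC} Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. \emph{Amer. J. Math.} 79, 87--120.
\bibitem{HM} Huang, J. and McSwiggen, C. (2024). Asymptotics of generalized Bessel functions and weight multiplicities via large deviations of radial Dunkl processes. \emph{Probab. Theory Related Fields} 190, 941--1006.
\bibitem{IZ} Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. \emph{J. Math. Phys.} 21, 411--421.
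\bibitem{Ja} James, A. T. (1964). Distributions of matrix variates and latent roots derived from normal samples. \emph{Ann. Math. Statist.} 35, 475--501.
\bibitem{Li} Lieb, E. H. (1973). The classical limit of quantum spin systems. \emph{Comm. Math. Phys.} 31, 327--340.
\bibitem{Ma} Matytsin, A. (1994). On the large-$N$ limit of the Itzykson--Zuber integral. \emph{Nuclear Phys. B} 411, 805--820.
\bibitem{No} Novak, J. (2020). On the complex asymptotics of the HCIZ and BGW integrals. arXiv:2006.04304.
\bibitem{R1} R\"osler, M. (1998). Generalized Hermite polynomials and the heat equation for Dunkl operators. \emph{Comm. Math. Phys.} 192, 519--542.
\bibitem{R2} R\"osler, M. (1999). Positivity of Dunkl's intertwining operator. \emph{Duke Math. J.} 98, 445--463.
\bibitem{RJ} R\"osler, M. and de Jeu, M. (2002). Asymptotic analysis for the Dunkl kernel. \emph{J. Approx. Theory} 119, 110--126.
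\bibitem{SH1} Shimizu, K. and Hashiguchi, H. (2021). Heterogeneous hypergeometric functions with two matrix arguments and the exact distribution of the largest eigenvalue of a singular beta-Wishart matrix. \emph{J. Multivariate Anal.} 183, 104714.
\bibitem{SH2} Shimizu, K. and Hashiguchi, H. (2023). Chi-square approximation for the distribution of individual eigenvalues of a singular Wishart matrix. arXiv:2306.05160.
\bibitem{Sr} Srivastava, M. S. (2003). Singular Wishart and multivariate beta distributions. \emph{Ann. Statist.} 31, 1537--1560.
\bibitem{Zu} Zuber, J.-B. (2008). The large-$N$ limit of matrix integrals over the orthogonal group. \emph{J. Phys. A} 41, 382001.
\end{thebibliography}

\end{document}
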